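# Variance-Optimal Regret in Linear MDPs with Nearly Linear Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic reinforcement learning in linear Markov decision processes with $d$ features, horizon $H$, finitely many actions and i.i.d. initial states. The learner may store neither its data nor a $d\times d$ matrix. We give a stochastic gradient algorithm with memory $\tilde O(dH^2)$ whose expected regret over $T$ episodes is $\tilde O(\sqrt{dH\mathcal VT}+d^2H^9)$. Here $\mathcal V$ is the total conditional variance of the optimal value function, which the algorithm does not know. The leading term is optimal in $d$, $H$, $\mathcal V$ and $T$ up to logarithmic factors. In the worst case it is the minimax rate $\sqrt{dH^3T}$, and when $\mathcal V=0$ the regret is polylogarithmic in $T$. No coverage or eigenvalue condition is assumed.

## 1 Introduction

Linear Markov decision processes (MDPs) [1] are the basic model of exploration with function approximation. An episode has $H$ steps. At step $h$ the learner sees a state $s_h$, picks an action $a_h$ out of $A\ge2$, collects $r_h(s_h,a_h)$ and moves to $s_{h+1}\sim P_h(\cdot\mid s_h,a_h)$. Rewards and transitions are unknown, but linear in a known feature $\phi(s,a)\in\mathbb R^d$. If $V^\star$ is the optimal expected return, the regret after $T$ episodes is
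$$
\operatorname{Reg}(T)=TV^\star-\mathbb E\sum_{t=1}^T\sum_{h=1}^H r_h(s_h^t,a_h^t).
$$

Model-free methods are attractive because they store few parameters and update them cheaply. Jin et al. [2] asked whether such methods can be sample efficient. In tabular MDPs they attain the minimax regret [3]. In linear MDPs, the algorithms with the best published regret solve least-squares problems over all past data [4, 5]. The streaming Q-learning method of [6] needs second-order updates and memory cubic in $d$. This leaves the following question.

*Can gradient updates, with memory nearly linear in $d$, attain the optimal regret in linear MDPs, both in the worst case and on instances with little noise?*

There are two obstacles. First, without a covariance matrix the learner has no evident measure of its uncertainty. Second, without an eigenvalue condition, averaged stochastic gradient descent (SGD) can have prediction error of order $n^{-1/2}$ after $n$ samples even when there is no noise. This suggests a floor of $\sqrt T$ on the regret. It also obstructs the variance arguments on which the optimal dependence on $H$ rests.

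We answer the question affirmatively for finite action sets. Our contributions are as follows.

- We prove the regret bound $\tilde O(\sqrt{dH\mathcal VT}+d^2H^9)$ with memory $\tilde O(dH^2)$ and $\tilde O(AdH)$ operations per step. We know of no earlier algorithm for linear MDPs with subquadratic memory that is optimal in $H$ or adapts to the variance. The bound also improves on published variance-dependent bounds that use unlimited memory.
- We construct a streaming regression method with Bernstein-type error bars. Their mean is of order $\sqrt{d\,\mathbb E\sigma^2/n}$, where $\sigma^2$ is the unknown conditional variance, plus a term of order $1/n$. The bars come from a multiplier bootstrap of an averaged recursion with momentum.
- We show how to turn error bars that are small on-policy into bars that are small under every good policy, while losing no power of $H$ in the leading term. The tools are a multiplicative policy update and a randomized veto on costly actions.

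**Notations.** A policy may be randomized and may depend on the history of the current episode. Its expected return is $V^\pi$, and $\mathcal R(\pi)=V^\star-V^\pi$. Under $\mathbb E^\pi$, a function attached to step $h$ is evaluated at $(s_h,a_h)$. The optimal value functions are $V_h^\star$ and $Q_h^\star$, and all value functions vanish at step $H+1$. We write $P_hg$ and $\mathbb V_hg$ for the conditional mean and variance of $g(s_{h+1})$. Clipping to $[p,q]$ is denoted by $[\,\cdot\,]_p^q$, and $\operatorname{gm}_k x_k=(x_1\cdots x_m)^{1/m}$. The letter $C$ denotes absolute constants. The symbols $\lesssim$ and $\tilde O$ hide a factor $CL^C$, with $L$ the logarithm defined in Section 3.

## 2 Related works

Least-squares value iteration with bonuses has regret $\tilde O(\sqrt{d^3H^4T})$ [1]. He et al. [4] improved this to $\tilde O(d\sqrt{H^3T}+d^7H^8)$; see also [5]. Among instance-dependent bounds, [7] obtains the leading term $\sqrt{d^3H^3V^\star T}$. The leading term in [8] is $d\sqrt{H\mathcal GT}$, for a variance parameter $\mathcal G$. All these methods store covariance matrices.

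Zanette and Wainwright [6] obtain regret $\tilde O(H^2d^{3/2}\sqrt T)$ for values in $[0,1]$, with memory $\tilde O(d^3H^2)$ and $O(d^2A)$ operations per step. For bandits, subquadratic memory has been obtained by sketching, at a price that depends on the spectral tail [9], and by SGD under a diversity condition [10]. In tabular MDPs, [11] gives variance-dependent bounds. Its model-free bound has an additional term of order $T^{1/4}$.

Our regression method uses iterate averaging [12, 13] and acceleration for stochastic least squares [14, 15]. The online multiplier bootstrap is due to [16]. Butyrin et al. [17] analyze it by matching the finite-sample covariance of the averaged iterate instead of its limit. We also calibrate at the finite-sample level, since the limiting covariance need not exist here. Randomized priors appear in [18], and regression on artificial noise is used to approximate elliptical bonuses in [19]. Reweighting to control leverage appears in [20], and dyadic peeling of unknown variances in [21].

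The multiplicative algorithm for optimal design goes back to [22], and [23] bounds its number of iterations by a logarithm. We extend that telescoping argument through the Bellman recursion. Our veto and our induction over phases are related to inverse-gap weighting as analyzed in [24]. The reference–advantage decomposition is taken from [3].

## 3 Main results

We make two assumptions.

**A1.** The initial states of the episodes are i.i.d. with an unknown law $\nu_1$.

**A2.** The features satisfy $\|\phi\|\le1$, and a constant $B\ge1$ is known for which the following holds. The rewards are $r_h=\langle\phi,\vartheta_h\rangle\in[0,1]$ with $\|\vartheta_h\|\le B/2$. For each $h$ and each measurable $g$ with $|g|\le1$, we have $P_hg=\langle\phi,w\rangle$ for some $w$ with $\|w\|\le B/2$.

The usual normalization of linear MDPs corresponds to $B=2\sqrt d$. The state space is arbitrary. Let $L$ be the smallest odd integer with $L\ge32\log(2dAHBT)$.

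### 3.1 Regret bound

For $K\ge0$, define
$$
\mathcal V_K=\sup_\pi\Big\{\mathbb E^\pi\sum_{h=1}^H\mathbb V_hV^\star_{h+1}-K\mathcal R(\pi)\Big\},\qquad \mathcal V=\mathcal V_0 .
$$
A positive $K$ discounts the variance of poor policies. We measure memory in real numbers, and time in arithmetic operations and random draws.

**Theorem 1.** *Assume A1 and A2. The algorithm of Section 4 takes $d,A,H,B,T$ as input. It uses memory $O(dH^2L^5)$ and $O(AdHL^5)$ operations per step. For every $K\ge0$,*
$$
\operatorname{Reg}(T)\lesssim\sqrt{dH\mathcal V_KT}+dHK+dB^2H^9 .
$$

**Corollary 1.** *Let $B=2\sqrt d$. The same algorithm satisfies the following.*

1. *$\operatorname{Reg}(T)\lesssim\sqrt{dH^2V^\star T}+d^2H^9\le\sqrt{dH^3T}+d^2H^9$.*
2. *If $\mathcal V=0$, then $\operatorname{Reg}(T)\lesssim d^2H^9$.*
3. *Suppose every nonzero gap $V_h^\star(s)-Q_h^\star(s,a)$ is at least $\Delta$. Let $\mathcal V_{\rm opt}$ be the supremum of $\mathbb E^\pi\sum_h\mathbb V_hV^\star_{h+1}$ over optimal policies. Then $\operatorname{Reg}(T)\lesssim\sqrt{dH\mathcal V_{\rm opt}T}+dH^3/\Delta+d^2H^9$.*

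Both statements are proved in Section 5.5.

**Discussion.** When $\log A$ is treated as a logarithmic factor, the leading term is smaller by $\sqrt d$ than that of [4]. The memory is smaller by $d^2$ than that of [6]. The second statement covers noiseless linear contextual bandits with an arbitrary context distribution, however ill-conditioned.

The comparison has limits. The bound of [4] holds with high probability, allows arbitrary initial states and does not depend on $A$. Ours holds in expectation and uses A1. The lower bound $d\sqrt{H^3T}$ quoted in [4] uses exponentially many actions, so it does not conflict with Theorem 1.

### 3.2 Lower bound

Domingues et al. [25] prove the following. Let $S=2^k+2$ with $k\ge2$, and let $H\ge3k$ and $T\ge2SH$. Then every algorithm has expected regret at least $c\sqrt{SH^3T}$ on some MDP with $S$ states, two actions, step-dependent transitions and deterministic rewards in $[0,1]$. Here $c>0$ is absolute.

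With indicator features these MDPs satisfy A2 for $d=2S$ and $B=2\sqrt d$. By (11) below, they have $\mathcal V\le2H^2$. For $v\in(0,2H^2]$, multiply the rewards by $\sqrt{v/(2H^2)}$. The resulting instances have $\mathcal V\le v$ and force regret $\Omega(\sqrt{dHvT})$. The leading term of Theorem 1 is therefore optimal up to logarithms, even with unlimited memory.

## 4 Multiplier bootstrap and exploration

From now on rewards are divided by $H$, so all values lie in $[0,1]$. We undo this scaling at the end of the proof. Set $m=\lceil H\log A\rceil$ and $D=dB^2H^6$. Let $R_0$ be the smallest power of two with $R_0\ge B\sqrt m$. All sample-size parameters below are at most $2T$, so every dyadic loop has at most $L$ rounds.

### 4.1 Error bars for averaged iterates

Let $(z_t,y_t)$ be i.i.d. with $\|z_t\|\le1$, and put $\Sigma=\mathbb Ez_tz_t^\top$. A *pass* of length $n$ with parameter $\beta\in[1,n]$ starts from $\theta_0$ and $\psi_0=0$, and computes
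$$
\nabla_t=z_t(\langle z_t,\theta_{t-1}\rangle-y_t),\qquad
\psi_t=\psi_{t-1}+\nabla_t,\qquad
\theta_t=\theta_{t-1}-\alpha\nabla_t-\gamma\psi_t,
$$
with $\alpha=1/16$ and $\gamma=\beta/(256n)$. It returns $n^{-1}\sum_{t=0}^{n-1}\theta_t$.

For $1\le R\le\sqrt n$, a *solve* is a pass with $\beta=1$ followed by a pass with $\beta=R^2$. The second pass uses new samples and starts from the output of the first. We use two primitives, each consisting of $L$ independent solves.

- $\mathsf{Fit}(n,R)$ starts each solve at $0$. From the outputs $\theta^l$ it forms $F(x)=\operatorname{median}_l\langle x,\theta^l\rangle$.
- $\mathsf{Width}(n,R)$ starts each solve from $\mathcal N(0,R^2I)$ and replaces the responses by independent $\mathcal N(0,1)$ multipliers. It forms $\hat\rho(x)=100\operatorname{median}_l|\langle x,\theta^l\rangle|$.

Put $\rho(x)^2=x^\top(n\Sigma+R^{-2}I)^{-1}x$ and $C_0=10^5$.

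**Proposition 1.** *Suppose that, almost surely,*
$$
z^\top(I+n\Sigma)^{-1}z\le R^{-2}. \tag{1}
$$
*For $\mathsf{Fit}$, suppose also that $\mathbb E[y\mid z]=\langle z,w\rangle$, $\operatorname{Var}(y\mid z)\le1$ and $\|w\|\le R$. Then, for each fixed $x$, each of the statements*
$$
|F(x)-\langle x,w\rangle|\le C_0\rho(x),\qquad \rho(x)\le\hat\rho(x)\le C_0\rho(x) \tag{2}
$$
*fails with probability at most $e^{-L/8}$.*

Condition (1) always holds for $R=1$.

In the MDP, every call to a primitive is attached to a step $h$ and takes one sample from each new episode. Its output is evaluated only in later episodes, at the features of the visited state $s_h$.

For the analysis we define the *exact run*. In it, each output is replaced, at every feature, by its projection onto the interval prescribed by (2). The proofs below verify that every call in the exact run meets the hypotheses of Proposition 1.

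**Lemma 1.** *The real and exact runs can be coupled so that their first $T$ episodes coincide with probability at least $1-1/(HT)$.*

Lemma 2 and Propositions 2–4 concern the exact run, in which they hold surely. In the real run, undefined expressions are resolved arbitrarily.

### 4.2 Variance-adaptive regression

Fix a policy $\pi$ and a step $h$. We enforce (1) by reweighting the samples.

$\mathsf{Weights}(S,n,R)$ takes a set $S$ of state–action pairs and a power of two $R$. It starts from $\omega=\mathbf 1_S/R$ and repeats the following $\log_2R$ times: call $\mathsf{Width}(n,1)$ with covariate $\omega\phi$, and double $\omega$ wherever $2\omega\hat\rho(\phi)\le1/R$.

**Lemma 2.** *The output satisfies $0\le\omega\le\mathbf 1_S$, and $z=\omega\phi$ satisfies (1). Moreover,*
$$
\mathbb P^\pi\big((s_h,a_h)\in S,\ \omega(s_h,a_h)<1\big)\le CLdR^2/n.
$$

A *target* is a pair $(\chi,g)$ with $\chi\in\{0,1\}$ and $|g|\le1$. It specifies the function $f=\chi r_h+P_hg$ to be estimated.

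$\mathsf{Regress}(\pi,h,\chi,g,n)$ is defined for $n\ge R_0^2$. Put $R_j=2^jR_0$, and let $J$ be the largest index with $R_J^2\le n$. Let $S_0$ contain all state–action pairs. For $j=0,\dots,J$:

1. Compute $\omega_j=\mathsf{Weights}(S_j,n,R_j)$.
2. Call $\mathsf{Width}(n,R_j)$ with covariate $\omega_j\phi$, and put $b_j=C_02^{-j}\hat\rho_j(\phi)$.
3. For each $Y\in\{\chi r_h+g(s_{h+1}),\ g(s_{h+1}),\ g(s_{h+1})^2/2\}$, call $\mathsf{Fit}(n,R_j)$ with covariate $\omega_j\phi$ and response $2^j\omega_jY$. Divide the outputs by $2^j$ to obtain $\hat f_j,\hat g_j,\hat q_j$.
4. Put $\hat v_j=2\hat q_j-([\hat g_j]_{-1}^1)^2$ and $S_{j+1}=S_j\cap\{\hat v_j+4b_j\le4^{-j-1}\}$.

At each point, return $b=\min_jb_j$ and the estimate $\hat f=\hat f_j$ of a minimizing level.

**Proposition 2.** *We have $b>0$ and $|\hat f-f|\le b$ everywhere. There are functions $\zeta\ge0$ and $\lambda\ge\zeta^2$ such that $\mathbb E^\pi\zeta^2\lesssim d/n$, $\mathbb E^\pi\lambda\lesssim dR_0^2/n$, and*
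$$
\min\{1,tb\}\le C\big(t\zeta\sqrt{\mathbb V_hg}+\lambda\big)\qquad\text{for all }t\in(0,1]. \tag{3}
$$
*The routine uses $O(nL^3)$ episodes and stores $O(L^3)$ vectors.*

### 4.3 Multiplicative design

Fix costs $c_h(s,a)\in[0,1]$ with $\min_ac_h(s,a)=0$, and put $\mathcal C(\pi)=\mathbb E^\pi\sum_hc_h$. Fix targets $(\chi,g_h)$ for all steps. Put $f_h=\chi r_h+P_hg_h$ and $\mathcal W(\pi)=\mathbb E^\pi\sum_h\mathbb V_hg_h$.

Given a Markov policy $\pi$ and functions $u_h(s,a)\in[0,1]$, the policy $\pi[u]$ acts as follows. It proposes $a\sim\pi_h(\cdot\mid s)$ and plays it with probability $u_h(s,a)$. Otherwise the proposal is *vetoed*, and the policy plays zero-cost actions at this step and all later steps.

$\mathsf{Design}(u,n)$ is defined for multiples $n$ of $HR_0^2$. It starts from the uniform policy $\pi_1$. For $k=1,\dots,m$:

1. Run $\mathsf{Regress}(\pi_k[u],h,\chi,g_h,n)$ for all $h$ on the same episodes. Keep its weights $\omega_{k,j,h}$, its level bars $b_{k,j,h}$, and $b_{k,h}=\min_jb_{k,j,h}$. Put $\ell_{k,h}=\min\{1,b_{k,h}/\sqrt m\}$.
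2. Put $U_{k,H+1}=0$. For $h=H,\dots,1$, obtain $(\hat f,b)$ from $\mathsf{Regress}(\pi_k[u],h,0,U_{k,h+1}/H,n/H)$, and set
$$
W_{k,h}=\ell_{k,h}+[H(\hat f+b)]_0^{H-h},\qquad
U_{k,h}(s)=\sum_a\pi_{k,h}(a\mid s)\,(u_hW_{k,h})(s,a).
$$
3. Set $\pi_{k+1,h}=\pi_{k,h}u_hW_{k,h}/U_{k,h}$. Where $U_{k,h}=0$, leave the policy unchanged.

The routine then pools the $m$ policies. For each $j\le J$, and for all $h$ on the same episodes, it calls $\mathsf{Fit}(mn,R_j/\sqrt m)$. Each sample is generated by drawing $k$ uniformly and playing $\pi_k[u]$. The covariate is $\omega_{k,j,h}\phi$, the response is $2^j\omega_{k,j,h}(\chi r_h+g_h(s_{h+1}))$, and the output is divided by $2^j$.

At each point, $\hat f_h$ is the pooled estimate of the level $j$ that maximizes $\sum_kb_{k,j,h}^{-2}$, clipped to $[-1,2]$. The routine also returns
$$
\ell_h=\operatorname{gm}_k\ell_{k,h},\qquad G_h=A^{(H-h)/m}\operatorname{gm}_kW_{k,h}\in(0,eH],\qquad G_{H+1}=0.
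$$

**Proposition 3.** *Let $N=mn$ and $\bar v=\sup_\pi\mathcal W(\pi[u])$. Then*
$$
|\hat f_h-f_h|\le5\sqrt L\,\ell_h,\qquad G_h\ge\ell_h+P_h\max_a(u_{h+1}G_{h+1}), \tag{4}
$$
$$
\Gamma:=\mathbb E\max_a(u_1G_1)(s_1,a)\lesssim\sqrt{dH\bar v/N}+D/N. \tag{5}
$$
*The routine uses $O(NL^3)$ episodes, each with a policy of the form $\pi[u]$.*

### 4.4 Bellman backups at low cost

By (4), $G_h$ bounds the uncertainty that remains reachable from a state–action pair. We veto an action when its cost is large compared with this uncertainty.

$\mathsf{Backup}(M,\tau)$ is defined for $M\ge N_0:=mHR_0^2$ and $\tau\in(0,1]$. Put $N_i=2^iN_0$, $\kappa=5L^{3/2}/\tau$ and $u^{(0)}\equiv1$. Let $i_\ast$ be the largest index with $N_{i_\ast}\le M$. For $i=0,\dots,i_\ast$, obtain $(\hat f^{(i)},\ell^{(i)},G^{(i)})$ from $\mathsf{Design}(u^{(i)},N_i/m)$, and set
$$
u_h^{(i+1)}=u_h^{(i)}\,\frac{\kappa G_h^{(i)}}{c_h+\kappa G_h^{(i)}} .
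$$
At each point, return the estimate $\hat f_h=\hat f_h^{(i)}$ with the smallest $\ell_h^{(i)}$.

**Proposition 4.** *Suppose that $v,\Lambda\ge0$ satisfy $\mathcal W(\pi)\le v+\Lambda\,\mathcal C(\pi)$ for all $\pi$. Put*
$$
\epsilon=\sqrt{dHv/M}+(D+dH\Lambda/\tau)/M .
$$
*There is a factor $\iota=CL^C$ such that*
$$
\mathbb E^\pi\sum_h|\hat f_h-f_h|\le\iota\epsilon+\tau\,\mathcal C(\pi)\qquad\text{for all }\pi.
$$
*The routine plays between $M$ and $\iota M$ episodes. The sum of $\mathcal C$ over the policies it plays is at most $\iota M\epsilon/\tau$.*

The routine does not need to know $v$ or $\Lambda$.

### 4.5 The algorithm

Put $M_p=2^pHN_0$. If $M_1>T$, act arbitrarily. Otherwise start from $Q\equiv0$ and run phases $p=1,2,\dots$ until $T$ episodes have been played. In phase $p$, put $V_h=\max_aQ_h$ and use the costs $c_h=V_h-Q_h$.

1. *Reference.* Call $\mathsf{Backup}(M_p,1/32)$ with targets $(1,V_{h+1})$ to obtain $\hat f_1,\dots,\hat f_H$.
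2. *Corrections.* For $h=H,\dots,1$, call $\mathsf{Backup}(M_p/H,1/(32H))$ with target $(0,V'_{h+1}-V_{h+1})$ at step $h$ and zero targets elsewhere. Keep only its step-$h$ output $\hat y_h$, and set
$$
Q'_h=[\hat f_h+\hat y_h]_0^{(H-h+1)/H},\qquad V'_h=\max_aQ'_h .
$$
3. Replace $Q$ by $Q'$.

Every function and set above is represented by the vectors that the primitives return. It is evaluated on demand at the current state.

## 5 Proofs

### 5.1 Proofs of Section 4.1

We begin with a covariance bound for one pass.

**Lemma 3.** *Let $\mathbb E[y\mid z]=\langle z,w\rangle$ and $\operatorname{Var}(y\mid z)\le\varsigma$. Let $\theta_0$ be independent of the samples, with $\mathbb E(\theta_0-w)(\theta_0-w)^\top\preceq\Omega\preceq\beta\varsigma I$ for a matrix $\Omega$ that commutes with $\Sigma$. Suppose that $z^\top\Omega z\le\varsigma$ and $\beta z^\top(I+n\Sigma)^{-1}z\le1$ almost surely. Then the output $\bar\theta$ of the pass satisfies*
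$$
\mathbb E(\bar\theta-w)(\bar\theta-w)^\top\preceq330\,\varsigma\,(n\Sigma+\beta^{-1}I)^{-1}.
$$

*Proof.* For $\mu\in(0,1]$, consider the scalar system
$$
\psi_t=\psi_{t-1}+\mu e_{t-1},\qquad e_t=(1-\alpha\mu)e_{t-1}-\gamma\psi_t,
$$
and put $\Phi_t=\mu(e_t+\gamma\psi_t)^2+\gamma\psi_t^2$. Since $e_t+\gamma\psi_t=(1-\alpha\mu)e_{t-1}$, expansion gives
$$
\Phi_{t-1}-\Phi_t=\mu\gamma^2\psi_{t-1}^2+(2\alpha-\alpha^2\mu-\gamma)\mu^2e_{t-1}^2\ge\alpha\mu^2e_{t-1}^2 .
$$
Also $\Phi_{t+1}\ge\mu(1-\alpha)^2e_t^2$. Hence
$$
\mu e_t^2\le2\Phi_0,\qquad\gamma\psi_t^2\le\Phi_0,\qquad\alpha\mu^2\sum_{t\ge0}e_t^2\le\Phi_0. \tag{6}
$$

Let $p_t(\mu)$ and $k_t(\mu)$ be the values of $e_t$ for the initial conditions $(e_0,\psi_0)=(1,0)$ and $(-\alpha-\gamma,1)$. Both are polynomials in $\mu$. The corresponding values of $\Phi_0$ are $\mu$ and $\mu\alpha^2+\gamma$.

For the first solution, $\psi_n=\mu n\bar p$ with $\bar p=n^{-1}\sum_{t<n}p_t$. So (6) gives
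$$
p_t^2\le2,\qquad \bar p^{\,2}\le\min\Big\{2,\frac{256}{\beta n\mu}\Big\}\le\frac{258}{1+\beta n\mu}. \tag{7}
$$
For the second solution, use the last bound in (6) if $n\mu\ge1$ and the first bound otherwise. This gives
$$
\mu\sum_{t<n}k_t^2\le\alpha+\frac{2\gamma n}{\alpha(1+n\mu)}=\frac1{16}+\frac{\beta}{8(1+n\mu)}. \tag{8}
$$

The increments of the first solution solve the same system from $\mu(-\alpha-\gamma,1)$. Thus $\mu k_t=p_{t+1}-p_t$, and $q_j:=\sum_{t<j}k_t=(p_j-1)/\mu$. For $j\le n$ we obtain both $\mu q_j^2\le6/\mu$ and $\mu q_j^2\le2n^2(\mu\alpha^2+\gamma)$. Use the former if $n\mu\ge1/\beta$ and the latter otherwise:
$$
\frac{\mu q_j^2}{n}\le\frac{12}{n\mu+1/\beta}. \tag{9}
$$
By continuity, (7)–(9) extend to $\mu=0$.

Now let $e_t=\theta_t-w$ and $\xi_t=\nabla_t-\Sigma e_{t-1}$. The $\xi_t$ are martingale differences, and by linearity
$$
e_t=p_t(\Sigma)e_0+\sum_{s=1}^tk_{t-s}(\Sigma)\xi_s .
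$$
We show by induction that $\mathbb E\xi_t\xi_t^\top\preceq6\varsigma\Sigma$ for $t\le n$. Suppose this holds before time $t$. By (7) and (8), for almost every value $z$ of the covariate,
$$
z^\top\mathbb E[e_{t-1}e_{t-1}^\top]z\le2\varsigma+6\varsigma\big(\tfrac1{16}+\tfrac18\big)\le5\varsigma .
$$
Since $(z_t,y_t)$ is independent of $e_{t-1}$, we get $\mathbb E\xi_t\xi_t^\top\preceq\mathbb E\nabla_t\nabla_t^\top\preceq(5\varsigma+\varsigma)\Sigma$.

Finally, $\bar\theta-w=\bar p(\Sigma)e_0+n^{-1}\sum_{s=1}^{n-1}q_{n-s}(\Sigma)\xi_s$ is a sum of orthogonal terms. By (7) and (9), its second moment is at most $(258+72)\varsigma(n\Sigma+\beta^{-1}I)^{-1}$. ∎

*Proof of Proposition 1.* For $\mathsf{Width}$, take $w=0$. Apply Lemma 3 to the first pass with $\Omega=R^2I$ and $\varsigma=R^2$. By (1), it then applies to the second pass with $\Omega=330R^2(I+n\Sigma)^{-1}$ and $\varsigma=330$. So the output $\theta$ of a solve satisfies $\mathbb E\langle x,\theta-w\rangle^2\le330^2\rho(x)^2$. Therefore
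$$
\mathbb P\big(|\langle x,\theta-w\rangle|>1000\rho(x)\big)\le1/8 .
$$

It remains to bound the bootstrap from below. Given the covariates, the solve is linear:
$$
\langle x,\theta\rangle=\langle\varpi_0,\theta_0\rangle+\sum_{t=1}^{2n}\varpi_ty_t .
$$
In $\mathsf{Width}$ this is conditionally a centered Gaussian with variance $\sigma^2=R^2\|\varpi_0\|^2+\sum_t\varpi_t^2$.

Put $x'=(n\Sigma+R^{-2}I)^{-1}x$. The input $\theta_0=x'$, $y_t=\langle z_t,x'\rangle$ makes every gradient zero, so its output is $x'$. By Cauchy–Schwarz,
$$
\rho(x)^2=\langle x,x'\rangle\le\sigma\sqrt Z,\qquad Z=R^{-2}\|x'\|^2+\sum_{t=1}^{2n}\langle z_t,x'\rangle^2 .
$$
Since $\mathbb EZ\le2\rho(x)^2$, we have $\sigma\ge\rho(x)/\sqrt{32}$ with probability at least $15/16$. A standard Gaussian has modulus at least $1/16$ with probability at least $15/16$. Hence $100|\langle x,\theta\rangle|\ge\rho(x)$ with probability at least $7/8$.

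Each solve thus meets its requirement in (2) with probability at least $3/4$. Hoeffding's inequality gives the claim for the medians. ∎

*Proof of Lemma 1.* Work in the span of the features. Choose a basis of features whose determinant has at least half the supremal modulus, as for a barycentric spanner [26]. By Cramer's rule, every feature has coordinates in $[-2,2]$ in this basis.

Let $\nu_{h+1}$ be the average of the step-$h$ transition laws at the basis pairs. By A2, $P_h(\cdot\mid s,a)\le2d\,\nu_{h+1}$ for all $(s,a)$. So in every episode, the law of $s_h$ given the earlier episodes is at most $2d\,\nu_h$.

Consider a call attached to step $h$ in the exact run. Let $\mathcal B$ be the set of states at which the projection changes its output for some action. Given the past, the samples of the call are i.i.d. Proposition 1 and Fubini's theorem give $\mathbb E\nu_h(\mathcal B)\le Ae^{-L/8}$.

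At most $HT$ calls are completed. Hence the probability that one of these sets is visited in a later episode is at most $2dAHT^2e^{-L/8}\le1/(HT)$. Until such a visit, the two runs coincide when driven by the same randomness. ∎

### 5.2 Proofs of Section 4.2

*Proof of Lemma 2.* Let $\omega^{(i)}$ be the weight after $i$ rounds, and let $\Sigma_i$ be the second moment of $\omega^{(i)}\phi$. Put $\rho_i^2=\phi^\top(I+n\Sigma_i)^{-1}\phi$. Weights only increase, so $\rho_{i+1}\le\rho_i\le1$.

The inequality $\omega^{(i)}\rho_i\le1/R$ holds for $i=0$. The doubling rule preserves it because $\hat\rho\ge\rho_i$. This proves (1).

A pair in $S$ ends with weight $1$ unless it fails to double in some round $i$. In that case $\omega^{(i)}\rho_i>1/(2C_0R)$. Since $\mathbb E^\pi(\omega^{(i)}\rho_i)^2\le d/n$, this event has probability at most $4C_0^2dR^2/n$. Sum over the rounds. ∎

*Proof of Proposition 2.* Put $\sigma^2=\mathbb V_hg$. Each of the three responses $Y$ has conditional variance at most $\sigma^2$. Its conditional mean is linear, with a parameter of norm at most $B$.

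Suppose that $\sigma\le2^{-j}$ on $S_j$, which is true for $j=0$. By Lemma 2, the calls at level $j$ then meet the hypotheses of Proposition 1. So all three estimates have error at most $b_j$ everywhere, and $|\hat v_j-\sigma^2|\le4b_j$. It follows that $\sigma\le2^{-j-1}$ on $S_{j+1}$. By induction, $|\hat f-f|\le b$. Also $b>0$, because $P_h1=1$ forces $\phi\ne0$.

Let $\rho_j$ be the function $\rho(\phi)$ at level $j$. Define
$$
\zeta^2=\sum_{j=0}^J\omega_j^2\rho_j^2,\qquad
\lambda=\zeta^2+\frac{R_0^2}{n}+\sum_{j=0}^J4^{-j}\mathbf 1_{S_j\cap\{\omega_j<1\}} .
$$
The bounds on their means follow from $\mathbb E^\pi\omega_j^2\rho_j^2\le d/n$, Lemma 2 and $4^{-j}R_j^2=R_0^2$.

Fix a state–action pair. If $\omega_0<1$, then $\lambda\ge1$ and (3) holds. Otherwise, let $j\le J$ be the largest index with $\omega_0=\dots=\omega_j=1$. The pair lies in $S_j$, and $b\le b_j\le C_0^22^{-j}\zeta$. There are three cases.

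- If $j=J$, then $4^{-j}\le4R_0^2/n\le4\lambda$.
- If $j<J$ and the pair lies in $S_{j+1}$, then $\omega_{j+1}<1$, so $4^{-j}\le4\lambda$.
- If $j<J$ and the pair is outside $S_{j+1}$, then $4^{-j-1}<\sigma^2+8C_0^22^{-j}\zeta$. Hence $4^{-j}\le C(\sigma^2+\zeta^2)$.

In each case $b\le C\zeta\sqrt{\sigma^2+\lambda}\le C(\zeta\sigma+\lambda)$, which gives (3). The routine makes $O(L^2)$ primitive calls, each of which uses $2nL$ episodes and returns $L$ vectors. ∎

### 5.3 Proof of Proposition 3

*Pooling.* Fix $h$ and drop it from the notation. Let $\Sigma_{k,j}$ be the second moment of $\omega_{k,j}\phi$ under $\pi_k[u]$. The pooled covariate has second moment $\Sigma=m^{-1}\sum_k\Sigma_{k,j}$.

Since $mn\Sigma\succeq n\Sigma_{k,j}$, the pooled call satisfies (1). Its noise variance is at most $1$, and its parameter has norm at most $2^jB\le R_j/\sqrt m$. The matrix that defines its function $\rho$ is
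$$
mn\Sigma+mR_j^{-2}I=\sum_k\big(n\Sigma_{k,j}+R_j^{-2}I\big).
$$
For positive definite $\Omega$, the quantity $1/(x^\top\Omega^{-1}x)=\min\{y^\top\Omega y:\langle x,y\rangle=1\}$ is superadditive in $\Omega$. So the pooled estimate at level $j$ has error at most $(\sum_kb_{k,j}^{-2})^{-1/2}$.

At the selected level,
$$
L\sum_kb_{k,j}^{-2}\ \ge\ \sum_kb_k^{-2}\ \ge\ \frac1m\sum_k\ell_k^{-2}-1\ \ge\ \ell^{-2}-1 .
$$
If $\ell^2\le1/2$, the error is at most $\sqrt{2L}\,\ell$. Otherwise clipping bounds it by $3\le5\ell$. This proves the first part of (4).

*Telescoping.* If $u_h(s,\cdot)$ is not identically zero, then every $U_{k,h}(s)$ is positive, and
$$
1\ge\pi_{m+1,h}(a\mid s)=\frac1A\prod_{k=1}^m\frac{(u_hW_{k,h})(s,a)}{U_{k,h}(s)} .
$$
Thus, at every state,
$$
\max_a u_h\operatorname{gm}_kW_{k,h}\le A^{1/m}\operatorname{gm}_kU_{k,h}. \tag{10}
$$
Since $0\le U_{k,h+1}\le H-h$, Proposition 2 gives $W_{k,h}\ge\ell_{k,h}+P_hU_{k,h+1}$. The geometric mean is increasing, concave and homogeneous, so
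$$
\operatorname{gm}_kW_{k,h}\ge\ell_h+P_h\operatorname{gm}_kU_{k,h+1}.
$$
Combining this with (10) at step $h+1$ proves the second part of (4). Since $A^{H/m}\le e$, (10) at step $1$ gives $\Gamma\le(e/m)\sum_k\mathbb EU_{k,1}(s_1)$.

*On-policy bound.* The target $g=U_{k,h+1}/H$ lies in $[0,1]$, so $\mathbb V_hg\le P_hg$. Let $b$ and $\lambda'_{k,h}$ be the functions of Proposition 2 for this target. By (3) and the AM–GM inequality,
$$
W_{k,h}\le\ell_{k,h}+P_hU_{k,h+1}+2H\min\{1,b\}\le\ell_{k,h}+\Big(1+\frac1H\Big)P_hU_{k,h+1}+CH^2\lambda'_{k,h}.
$$
Unroll this along $\pi_k[u]$ until the first veto. All terms are nonnegative, so
$$
\mathbb EU_{k,1}(s_1)\le e\,\mathbb E^{\pi_k[u]}\sum_h\big(\ell_{k,h}+CH^2\lambda'_{k,h}\big)\lesssim\sqrt{\frac{dH\bar v}{mn}}+\frac{dH^4R_0^2}{n}.
$$
The last step uses (3) with $t=m^{-1/2}$ and Cauchy–Schwarz. Since $mR_0^2\lesssim B^2H^2$, this proves (5). The episode count follows from Proposition 2. ∎

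### 5.4 Proof of Proposition 4

Let $\Gamma_i$ be the value of $\Gamma$ at level $i$. Put $p^{(i)}_h=c_h/(c_h+\kappa G^{(i)}_h)$, so that $u^{(i+1)}=u^{(i)}(1-p^{(i)})$.

*Cost after the veto.* We claim that $\mathcal C(\pi[u^{(i+1)}])\le\kappa\Gamma_i$ for every $\pi$. We show by backward induction that the expected remaining cost from step $h$, before any veto, is at most $\kappa\max_au_h^{(i)}G_h^{(i)}$. Indeed, given the proposed action, (4) bounds this cost by
$$
u_h^{(i)}(1-p_h^{(i)})(c_h+\kappa G_h^{(i)})=\kappa u_h^{(i)}G_h^{(i)} .
$$

*Size of $\Gamma_i$.* Let $\epsilon_i$ be the expression for $\epsilon$ with $N_i$ in place of $M$. For $i\ge1$, the claim gives $\bar v\le v+\Lambda\kappa\Gamma_{i-1}$ in (5). By AM–GM,
$$
\Gamma_i\le\Gamma_{i-1}/4+CL^C\epsilon_i .
$$
Also $\Gamma_0\le eH\lesssim D/N_0$ and $\epsilon_{i-1}\le2\epsilon_i$. By induction, $\Gamma_i\lesssim\epsilon_i$ uniformly in $i$.

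Level $i$ plays $O(N_iL^3)$ episodes. Each has cost at most $\kappa\Gamma_{i-1}$, or at most $H$ if $i=0$. Since $N_i\epsilon_i\le M\epsilon$, the total cost is $\lesssim M\epsilon/\tau$. The total number of episodes is $O(ML^3)$, and the last pooled call alone uses $2LN_{i_\ast}\ge M$.

*Error under an arbitrary policy.* Fix $\pi$, and put $\ell_h^\ast=\min_i\ell_h^{(i)}$. Define
$$
Z_i=\mathbb E^\pi\sum_h\ell_h^\ast\prod_{t\le h}u_t^{(i)} .
$$
Iterating (4) shows that, given the history up to $(s_t,a_t)$, the conditional mean of $\sum_{h\ge t}\ell_h^{(i)}\prod_{t<t'\le h}u_{t'}^{(i)}$ is at most $G_t^{(i)}$. In particular, $Z_{i_\ast}\le\Gamma_{i_\ast}$.

Since $1-\prod_{t\le h}(1-p_t)\le\sum_{t\le h}p_t$, we also have
$$
Z_i-Z_{i+1}\le\mathbb E^\pi\sum_tp_t^{(i)}G_t^{(i)}\le\mathcal C(\pi)/\kappa .
$$
Hence $\mathbb E^\pi\sum_h\ell_h^\ast=Z_0\le\Gamma_{i_\ast}+L\,\mathcal C(\pi)/\kappa$. Multiply by $5\sqrt L$, and use (4) and $N_{i_\ast}>M/2$. ∎

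### 5.5 Proofs of Section 3

Call $(Q_t)_{t\ge h}$ *$\eta$-accurate* if, with $V_t=\max_aQ_t$ and $\delta_t=Q_t-r_t-P_tV_{t+1}$,
$$
\mathcal E_h(\pi):=\mathbb E^\pi\sum_{t\ge h}|\delta_t|\le\eta+\mathcal R(\pi)/4\qquad\text{for all }\pi .
$$

**Lemma 4.** *Let $(Q_t)_{t\ge h}$ be $\eta$-accurate. Then $\mathbb E^\pi|V_h-V_h^\star|\le3\eta+\mathcal R(\pi)$ for all $\pi$. If $h=1$ and $c_t=V_t-Q_t$, then also*
$$
\mathcal C(\pi)\le2\eta+\tfrac54\mathcal R(\pi),\qquad \mathcal R(\pi)\le\tfrac43\big(\mathcal C(\pi)+2\eta\big).
$$

*Proof.* Let $\hat\pi$ be greedy for $Q$, and let $\pi^\star$ be greedy for $Q^\star$. Let $\pi^1$ and $\pi^2$ follow $\pi$ before step $h$, and then follow $\pi^\star$ and $\hat\pi$ respectively. Put $x=\mathcal E_h(\pi^1)$ and $y=\mathcal E_h(\pi^2)$. The Bellman equations give
$$
V_h^\star-V_h\le\mathbb E^{\pi^\star}\Big[\sum_{t\ge h}|\delta_t|\ \Big|\ s_h\Big],\qquad
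V_h-V_h^\star\le V_h-V_h^{\hat\pi}\le\mathbb E^{\hat\pi}\Big[\sum_{t\ge h}|\delta_t|\ \Big|\ s_h\Big].
$$
Hence $\mathbb E^\pi|V_h-V_h^\star|\le x+y$ and $\mathcal R(\pi^2)\le\mathcal R(\pi^1)+x+y$. Also $\mathcal R(\pi^1)\le\mathcal R(\pi)$.

Put $\eta'=\eta+\mathcal R(\pi)/4$. Accuracy gives $x\le\eta'$ and $y\le\eta'+(x+y)/4$. So $x+y\le8\eta'/3$, which proves the first claim.

For $h=1$, telescoping gives
$$
\mathcal C(\pi)=\big(\mathbb EV_1(s_1)-V^\star\big)+\mathcal R(\pi)-\mathbb E^\pi\sum_t\delta_t .
$$
Since $\mathcal C(\pi^\star)\ge0$ and $\mathcal C(\hat\pi)=0$, the first term lies in $[-\eta,\eta]$. Thus $|\mathcal C(\pi)-\mathcal R(\pi)|\le2\eta+\mathcal R(\pi)/4$. ∎

*Proof of Theorem 1.* If $M_1>T$, the bound is trivial because $M_1\lesssim B^2H^4$. Otherwise every phase that starts has $M_p\le2T$, because phase $p-1$ uses at least $M_{p-1}$ episodes.

We work in the exact run, with rescaled rewards, and let the last phase finish. Put $K'=H+K$ and
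$$
\Xi(M)=\sqrt{dH\mathcal V_K/M}+(dHK+DH^2)/M .
$$

*Variance of the targets.* Suppose that $Q$ is $\eta$-accurate at the start of a phase with budget $M$. Values lie in $[0,1]$, so
$$
\mathbb V_hV_{h+1}\le2\mathbb V_hV^\star_{h+1}+2P_h|V_{h+1}-V^\star_{h+1}|.
$$
By Lemma 4 and the definition of $\mathcal V_K$, the reference call satisfies
$$
\mathcal W(\pi)\le2\mathcal V_K+12K'\eta+3K'\mathcal C(\pi).
$$
If $(Q'_t)_{t>h}$ is also $\eta$-accurate, the correction call at step $h$ satisfies
$$
\mathcal W(\pi)\le\mathbb E^\pi|V'_{h+1}-V_{h+1}|\le6\eta+2\mathcal R(\pi)\le12\eta+3\mathcal C(\pi).
$$
The corresponding values of $\epsilon$ in Proposition 4 are
$$
\epsilon_{\rm ref}=\sqrt{\frac{dH(2\mathcal V_K+12K'\eta)}{M}}+\frac{D+96dHK'}{M},\qquad
\epsilon_{\rm cor}=\sqrt{\frac{12dH^2\eta}{M}}+\frac{H(D+96dH^2)}{M}.
$$
By AM–GM there is a factor $\iota'=CL^C$, independent of $\eta$ and $M$, such that
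$$
\iota(\epsilon_{\rm ref}+H\epsilon_{\rm cor})\le\eta/8+\iota'\,\Xi(M).
$$

*Induction over phases.* Put $\eta_p=2\iota'\Xi(M_p)$, enlarging $\iota'$ so that $\eta_0\ge1$. Then $\eta_p\le\eta_{p-1}\le2\eta_p$. We claim that the output of phase $p$ is $\eta_p$-accurate. The initial $Q\equiv0$ is $\eta_0$-accurate.

In phase $p$, take $\eta=\eta_{p-1}$ and proceed backward in $h$. Suppose that $(Q'_t)_{t>h}$ is $\eta_p$-accurate, which is vacuous for $h=H$. The function $r_t+P_tV'_{t+1}$ lies in the clipping interval. So the Bellman error of $Q'_t$ is at most the sum of the errors of $\hat f_t$ and $\hat y_t$. Proposition 4 and Lemma 4 give, for $Q'$,
$$
\mathcal E_h(\pi)\le\iota(\epsilon_{\rm ref}+H\epsilon_{\rm cor})+\frac{\mathcal C(\pi)}{16}
\le\frac\eta4+\frac{\eta_p}2+\frac{\mathcal R(\pi)}4\le\eta_p+\frac{\mathcal R(\pi)}4 .
$$
This completes both inductions.

*Regret.* Phase $p$ has at most $2\iota M_p$ episodes. By Proposition 4, their total cost is at most
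$$
32\iota M_p(\epsilon_{\rm ref}+H\epsilon_{\rm cor})\le32M_p\eta_{p-1}.
$$
By Lemma 4, the sum of $\mathcal R$ over these episodes is $\lesssim M_p\,\Xi(M_p)$. There are at most $L$ phases, so the rescaled regret is
$$
\lesssim\sqrt{dH\mathcal V_KT}+dHK+DH^2 .
$$
Undoing the scaling multiplies the regret by $H$, and the original $\mathcal V_K$ equals $H^2$ times the rescaled $\mathcal V_{K/H}$. This gives the stated bound for the exact run. By Lemma 1, the real run adds at most $1$.

*Resources.* For each step $h$, a call to $\mathsf{Backup}$ stores $O(mL^4)$ vectors. Each of $Q_h$ and $Q'_h$ is represented by the step-$h$ vectors of two such calls, without reference to earlier phases. Only one call is in progress at a time. Since $m\le HL$, the memory is $O(dH^2L^5)$.

At a visited state, all weights, policies, vetoes and targets are computed from the inner products of these $O(mL^4)$ vectors with the $A$ features. This costs $O(AdHL^5)$ operations, and the gradient update costs $O(d)$. ∎

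*Proof of Corollary 1.* We use the original scaling. Since $0\le P_tV^\star_{t+1}\le V_t^\star\le H$, every policy satisfies, conditionally on the history up to $(s_h,a_h)$,
$$
\mathbb E\sum_{t\ge h}\mathbb V_tV^\star_{t+1}
\le\mathbb E\sum_{t\ge h}\big\{(V_t^\star)^2-(P_tV_{t+1}^\star)^2\big\}
\le2H\,\mathbb E\sum_{t\ge h}\big(V_t^\star-P_tV_{t+1}^\star\big)=2HV_h^\star(s_h). \tag{11}
$$
Thus $\mathcal V\le2HV^\star\le2H^2$. The first two statements follow from Theorem 1 with $K=0$.

For the third, a policy $\pi$ takes a suboptimal action with probability at most $\mathcal R(\pi)/\Delta$. Before it first does so, it agrees with an optimal policy, and accumulates expected variance at most $\mathcal V_{\rm opt}$. From then on, (11) bounds its conditional expected variance by $2H^2$. So $\mathcal V_K\le\mathcal V_{\rm opt}$ for $K=2H^2/\Delta$. ∎

## 6 Conclusion

In linear MDPs with finitely many actions and i.i.d. initial states, gradient updates with memory nearly linear in $d$ attain the optimal variance-dependent regret. The loss is confined to logarithmic factors and an additive term polylogarithmic in $T$. We have not optimized either, and the algorithm is not intended for practical use as stated.

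Several questions remain. Our memory exceeds the size $dH$ of a value-function parameterization by a factor $\tilde O(H)$, which comes from the $m$ design iterations. The additive term $d^2H^9$ is likely far from tight. It would also be of interest to treat linear Bellman completeness, where the backups of the functions $U_{k,h}$ need not be linear.
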